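# Tight Sample Complexity in Polynomial Time for Multiple-arm Identification with Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of finding $k$ out of $n$ arms whose total mean is within $\varepsilon$ of the best, when a pull of a size-$k$ subset reveals only a noisy sum. The polynomial-time algorithm of Kuroki et al. is static, and they asked for an adaptive algorithm with problem-dependent optimal sample complexity. We give an adaptive algorithm that takes $O(n)$ amortized time per pull. On every instance and for every $\varepsilon\ge0$, the coefficient of $\log(1/\delta)$ in its sample complexity is optimal up to an absolute constant. Apart from a nearly linear overhead, the remaining term is optimal up to a doubly logarithmic factor over each class of instances defined by lower bounds on the gaps. For noise level $\sigma$, the same algorithm never uses more than $O(n+\sigma^2n(k+\log(1/\delta))/\varepsilon^2)$ samples. This determines the minimax rate and closes a logarithmic gap left by Maiti, Xu, and Jamieson.

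## 1 Introduction

In *pure exploration* for stochastic multi-armed bandits, an agent samples arms until it can recommend a good one with confidence $1-\delta$ [6, 12]. In *multiple-arm identification*, it recommends a set of $k$ out of $n$ arms, called a *super-arm*. This problem is well understood when the rewards of single-arms can be observed [2, 3, 4, 18, 19].

Kuroki et al. [13] introduced the version with *full-bandit* feedback, in which the agent pulls a super-arm and sees only its total reward. This is a linear bandit with $\binom nk$ actions. Nearly instance-optimal algorithms for linear bandits exist [8, 11], but their design problems would have one variable per super-arm. The polynomial-time algorithm `SAQM` of [13] instead uses a fixed allocation $p$ and approximately maximizes a confidence ellipsoid. Let $\sigma$ be the noise level of a pull and $\Delta_{\min}$ the smallest gap. The leading term in their main theorem [13, Theorem 3] is

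$$\frac{\sigma^2k^3n^{1/4}\rho(p)}{(\Delta_{\min}+\varepsilon)^2}\log\frac n\delta, \tag{1}$$

where $\rho(p)\ge n$ is the largest prediction variance under $p$.

Rejwan and Mansour [16] combined Hadamard designs with successive accepts and rejects. Their algorithm `CSAR` adapts to the individual gaps. In the worst case it needs order $\sigma^2nk\log(n/\delta)/\varepsilon^2$ samples, which exceeds their lower bound by a factor polynomial in $k$. Du, Kuroki, and Chen [5] handled general constraints and obtained near-optimality on a particular family of instances.

The best worst-case bounds known to us are those of Maiti, Xu, and Jamieson [14]:

$$O\Big(\frac{\sigma^2n}{\varepsilon^2}\Big(k\log\frac nk+\log\frac1\delta\Big)\Big)\quad\text{and, for }k\le \frac n{21},\quad \Omega\Big(\frac{\sigma^2n}{\varepsilon^2}\Big(k+\log\frac1\delta\Big)\Big). \tag{2}$$

**Our Contribution.** We describe the sample complexity through two explicit functions $H$ and $G$ of the gaps and of $\varepsilon$.

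(i) We design an algorithm (Algorithm 3) with $O(n)$ amortized time per pull (Theorem 2). It uses $O(\sigma^2H\log(1/\delta)+(n+\sigma^2G)\iota)$ samples, where $\iota$ is doubly logarithmic (Theorem 3).

(ii) We prove that every PAC algorithm needs $\Omega(\sigma^2H\log(1/\delta))$ samples on every Gaussian instance, regardless of its running time. It also needs $\Omega(\sigma^2G)$ samples on some instance whose gaps are at least as large (Theorem 4).

(iii) We show that the same algorithm removes the factor $\log(n/k)$ from (2), and is therefore minimax optimal (Corollary 1).

Several ingredients come from earlier work. The Hadamard estimator is a variant of that in [16]. Shrinking a candidate list while raising the precision follows [1, 6, 19]. The accept–reject and stopping rules, and the truncation of gaps at an instance-dependent scale, follow [2, 3]. Peng and Yang [15] recently combined Hadamard designs with shrinking lists to obtain worst-case bounds for product action sets.

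The main new step in the upper bound is to allow wrong eliminations and to control their total cost, over all phases, by one exponential moment. This yields the optimal coefficient $H$. The proofs are collected in Appendix A.

## 2 Preliminaries

**Problem definition.** The single-arms $[n]=\{1,\dots,n\}$ have unknown means $\theta\in\mathbb R^n$, and $\theta(S)=\sum_{i\in S}\theta_i$. At round $t$, the agent pulls $M_t\subseteq[n]$ with $|M_t|=k$ and observes $\theta(M_t)+\eta_t$. Given the past and $M_t$, the noise satisfies $\mathbb E e^{z\eta_t}\le e^{z^2\sigma^2/2}$ for all $z\in\mathbb R$, where $\sigma>0$ is known. The model of [13], with single-arm noise in $[-R,R]$, is covered by $\sigma=kR$. If those noises are independent, one can take $\sigma=R\sqrt k$.

A super-arm is *$\varepsilon$-optimal* if its mean is within $\varepsilon\ge0$ of the maximum. An algorithm is *$(\varepsilon,\delta)$-PAC* if, for every $\theta$, it stops with an output $\mathtt{Out}$ that is not $\varepsilon$-optimal with probability at most $\delta$. Its number of pulls is $T$. We assume $\delta\le1/20$ and write $\ell=\log(1/\delta)$. All implied constants are absolute.

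We may assume $1\le k\le n/2$. Indeed, the invertible substitution $\theta'_i=\theta([n])/(n-k)-\theta_i$ gives $\theta'([n]\setminus M)=\theta(M)$, so the problems for $k$ and $n-k$ are equivalent.

**Problem complexity.** For the analysis, number the arms so that $\theta_1\ge\dots\ge\theta_n$, and let $M^*=[k]$. We call $M^*$ and its complement the two *sides*. The gaps are $\Delta_i=\theta_i-\theta_{k+1}$ for $i\le k$ and $\Delta_i=\theta_k-\theta_i$ for $i>k$. For $d>0$, let

$$n^+(d)=|\{i\le k:\Delta_i\le d\}|,\qquad n^-(d)=|\{i>k:\Delta_i\le d\}|,$$

$$m(d)=\min\{n^+(d),n^-(d)\},\qquad N(d)=n^+(d)+n^-(d),\qquad u(d)=1+\varepsilon/d.$$

The following quantities are defined whenever $\varepsilon+\Delta_{\min}>0$. The *critical scale* is

$$\gamma=\min\big\{d>0:\ m(d)\ge\max\{1,\varepsilon/d\}\big\}\ \ge\ \max\{\Delta_{\min},\varepsilon/k\}.$$

Roughly, it is the smallest scale at which wrong exchanges can add up to a loss of $\varepsilon$. Write $a\vee b=\max\{a,b\}$ and $\gamma_i=\Delta_i\vee\gamma$, and define

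$$h_i=\frac1{\gamma_i(\gamma_i+\varepsilon)},\qquad H=\max_ih_i+\frac1k\sum_{i=1}^nh_i .$$

With $\lambda(d)=\log(3+m(d)/u(d))$ and $\mu(d)=\log(3+N(d)/u(d))$, define

$$G=\sup_{d\ge\gamma}\Big\{\frac{\mu(d)}{d^2}+\frac{\lambda(d)}k\sum_{i=1}^n\frac1{(\Delta_i\vee d)^2}\Big\},\qquad \iota=\log\log\Big(16+n+\frac\sigma\gamma\Big).$$

Taking $d=\gamma$ shows that $H\le G$.

**Technical tools.** A random vector $\xi\in\mathbb R^S$ has *variance proxy* $v$ if $\mathbb Ee^{\langle z,\xi\rangle}\le e^{v\|z\|_2^2/2}$ for all $z\in\mathbb R^S$. In place of a confidence ellipsoid, we control the total amount by which the errors exceed a threshold.

**Proposition 1.** *If $\xi\in\mathbb R^S$ has variance proxy $v$, then for $\beta>0$ and $0\le z\le\beta/v$,*

$$\log\mathbb E\exp\Big(z\sum_{i\in S}(|\xi_i|-\beta)_+\Big)\le\frac{zv}\beta\cdot2|S|e^{-\beta^2/(2v)}.$$

For the lower bounds, we use the standard change of measure, with each super-arm regarded as an arm. Here $\mathrm{kl}$ is the binary relative entropy.

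**Proposition 2** (Kaufmann et al. [12], Lemma 1). *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For any bounded stopping time $\tau$, any event $F$ determined at time $\tau$, and any $w\in\mathbb R^n$,*

$$\frac1{2\sigma^2}\,\mathbb E_\theta\sum_{s\le\tau}w(M_s)^2\ \ge\ \mathrm{kl}\big(\Pr\nolimits_\theta[F],\Pr\nolimits_{\theta+w}[F]\big).$$

## 3 Estimation and Screening

This section presents two subroutines. The first estimates any prescribed set of single-arms. Let $q$ be the power of two with $k<q\le2k$, and let $W$ be the Sylvester–Hadamard matrix of order $q$. Its first row is all ones, every other row has $q/2$ entries of each sign, and $W^\top W=qI$.

> **Algorithm 1: `Estimate`$(S,v)$**
>
> 1. Split $S$ into $\lceil|S|/q\rceil$ blocks. Pad the last block to $q$ distinct arms; estimates of the padding are discarded.
> 2. For each block $Q$, index the columns of $W$ by $Q$ and fix $F\subseteq[n]\setminus Q$ with $|F|=k-q/2$. Form $Z\in\mathbb R^q$ as follows.
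>    - Pull the $q$ cyclic intervals of length $k$ in $Q$. Let $Z_1$ be the sum of the observations divided by $k$.
>    - For $g=2,\dots,q$, pull $F\cup\{i:W_{gi}=1\}$ and $F\cup\{i:W_{gi}=-1\}$. Let $Z_g$ be the first observation minus the second.
> 3. Return, for each block, the average of $W^\top Z/q$ over $\lceil2\sigma^2/(qv)\rceil$ repetitions of Step 2.

**Theorem 1.** *If $0<v\le\sigma^2/k$, Algorithm 1 makes at most $18(1+|S|/k)\sigma^2/v$ pulls. Conditionally on the past, its error vector has variance proxy $v$.*

The second subroutine selects $a$ arms from a set $A$ at resolution $d$, where $1\le a\le\min\{k,|A|/2\}$. Estimating all of $A$ accurately would cost a union bound over $A$ for every arm. We therefore refine only the arms that look good. The parameter $L\ge\max\{1,kd^2/\sigma^2\}$ sets the confidence.

> **Algorithm 2: `Screen`$(A,a,d,L)$**
>
> 1. Set $s_0=|A|$. While $s_p>8a$, set $s_{p+1}=\max\{4a,\lceil s_pe^{-2^pL}\rceil\}$. Let $J$ be the first index with $s_J\le8a$.
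> 2. Set $S_0=A$. For each *stage* $p=0,\dots,J$:
>    - Set $\beta_p=\frac d{16}(3/4)^{\min\{p,J-p\}}$ and $v_p=\beta_p^2/(800\cdot2^pL)$.
>    - Compute $\widehat\theta^{\,p}=$ `Estimate`$(S_p,v_p)$.
>    - If $p<J$, let $S_{p+1}$ be the $s_{p+1}$ arms of $S_p$ with the largest estimates.
> 3. Let $\widehat A$ be the $a$ arms of $S_J$ with the largest values of $\widehat\theta^{\,J}$. Let $c_J$ be the $(a+1)$-th largest value.
> 4. Set $y_i=\widehat\theta_i^{\,J}$ on $S_J$, and $y_i=\min\{\widehat\theta_i^{\,p},c_J\}$ on $S_p\setminus S_{p+1}$ for $p<J$. Return $(\widehat A,y)$.

By construction, $\widehat A$ consists of $a$ arms with the largest scores $y_i$.

## 4 Main Algorithm

**Proposed algorithm.** Our algorithm `PSE` (phased screening and elimination) keeps a set $U_r$ of accepted arms and a set $A_r$ of undecided arms. At phase $r$, it must still accept $a_r=k-|U_r|$ arms and reject $b_r=|A_r|-a_r$ arms. Put $m_r=\min\{a_r,b_r\}$.

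The resolutions are $d_r=2^{1-r}d_1$. Here $d_1$ is the first of the numbers $2^j\max\{\varepsilon/k,\sigma/\sqrt k\}$, $j=0,1,\dots$, that satisfies

$$kd^2\ge\sigma^2\Lambda(d),\qquad\text{where }\Lambda(d)=\log\Big(3+\frac k{u(d)}\Big)+\frac\ell{u(d)}.$$

Let $\omega_r=\min\{r,1+|\log_2(d_r/\varepsilon)|\}$, with $\omega_r=r$ if $\varepsilon=0$, and set

$$L_r=\log\Big(3+\frac{m_r}{u(d_r)}\Big)+\frac{\log(\omega_r/\delta)}{u(d_r)}+\frac{kd_r^2}{\sigma^2}. \tag{3}$$

We divide by $u(d_r)$ because it takes about $u(d_r)$ mistakes of size $d_r$ to lose more than $\varepsilon$. The last term only accounts for rounding the number of pulls.

> **Algorithm 3: `PSE`**
>
> Set $U_1=\emptyset$ and $A_1=[n]$. For $r=1,2,\dots$:
>
> 1. If $a_r\le b_r$, let $(\widehat A,y)=$ `Screen`$(A_r,a_r,d_r,L_r)$. Otherwise, run `Screen`$(A_r,b_r,d_r,L_r)$ with negated observations to get $(\widehat A',y')$, and let $(\widehat A,y)=(A_r\setminus\widehat A',-y')$.
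> 2. Set $\tau^+=\min_{i\in\widehat A}y_i$ and $\tau^-=\max_{i\in A_r\setminus\widehat A}y_i$.
> 3. Accept each $i\in\widehat A$ with $y_i>\tau^-+4d_r$. Reject each $i\in A_r\setminus\widehat A$ with $y_i<\tau^+-4d_r$. This defines $U_{r+1}$ and $A_{r+1}$.
> 4. If $6m_{r+1}d_r\le\varepsilon$, return $U_r\cup\widehat A$.

No quadratic maximization is needed.

**Theorem 2.** *A run of `PSE` with $T$ pulls takes $O(nT+\log\log(n/\delta))$ arithmetic operations.*

The next theorem is our main result.

**Theorem 3.** *`PSE` is $(\varepsilon,\delta)$-PAC and has the following guarantees.*

*(a) If $\varepsilon+\Delta_{\min}>0$, then with probability at least $1-\delta$ it returns an $\varepsilon$-optimal super-arm and*

$$T=O\Big(\sigma^2H\log\frac1\delta+(n+\sigma^2G)\,\iota\Big).$$

*(b) If $\varepsilon>0$, then on every run*

$$T=O\Big(n+\frac{\sigma^2n}{\varepsilon^2}\Big(k+\log\frac1\delta\Big)\Big).$$

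**Comparison with earlier bounds.** For $d\ge\gamma$, the ratio $x=k/u(d)$ is at least $1/2$, so $\lambda(d)=O(x^2)$ and $\mu(d)=O(x^2n/k)$. Together with $\gamma\ge\max\{\Delta_{\min},\varepsilon/k\}$, this gives

$$H=O\Big(\frac n{(k\Delta_{\min}+\varepsilon)(\Delta_{\min}+\varepsilon)}\Big),\qquad G=O\Big(\frac{nk}{(\Delta_{\min}+\varepsilon)^2}\Big).$$

Thus the coefficient of $\log(1/\delta)$ improves on (1) by a factor $\Omega(k^3n^{1/4})$ on every instance.

The gain over later work can also be polynomial. Take $k=n/2$ and equally spaced means with spacing $\varepsilon/n$. Then $\gamma=\Theta(\varepsilon/\sqrt n)$, $H=\Theta(\sqrt n/\varepsilon^2)$, and $G=\Theta(n/\varepsilon^2)$. Our coefficient of $\log(1/\delta)$ has order $\sigma^2\sqrt n/\varepsilon^2$, whereas the bounds stated in [14] and [16] give $\sigma^2n/\varepsilon^2$.

## 5 Lower Bounds

Let $\mathcal C(\theta)$ be the set of mean vectors whose gaps, after sorting the means, satisfy $\Delta_i'\ge\Delta_i$ for all $i$. In particular, $\mathcal C(0)=\mathbb R^n$.

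**Theorem 4.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and fix $\theta$ with $\varepsilon+\Delta_{\min}>0$.*

*(a) If an $(\varepsilon,\delta)$-PAC algorithm stops within $t$ pulls on $\theta$ with probability at least $1/2$, then $t=\Omega(\sigma^2H\log(1/\delta))$.*

*(b) If on every instance in $\mathcal C(\theta)$ an algorithm returns an $\varepsilon$-optimal super-arm within $t$ pulls with probability at least $9/10$, then $t=\Omega(\sigma^2G)$.*

Part (a) averages over opposite perturbations with random signs. This device appears at the zero instance in [15]; we adapt it to arbitrary gaps. Part (b) uses symmetrization in the manner of [4, 18].

**Corollary 1.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$.*

*(a) Let $\varepsilon+\Delta_{\min}>0$. Let $t^*$ be the least $t$ for which some $(\varepsilon,\delta)$-PAC algorithm has $\Pr[T\le t]\ge1-\delta$ throughout $\mathcal C(\theta)$. Then*

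$$\Omega\big(\sigma^2(H\ell+G)\big)\le t^*\le O\big(\sigma^2H\ell+(n+\sigma^2G)\iota\big).$$

*(b) For $0<\varepsilon\le\sigma\sqrt k$, the minimax sample complexity is $\Theta\big(\sigma^2n(k+\log(1/\delta))/\varepsilon^2\big)$.*

*`PSE` attains both upper bounds without knowing $\theta$.*

The term $\max_ih_i$ in $H$ arises because a pull contains each arm at most once, as in bandits with batch pulls [10]. For independent unit-variance Gaussian arms and $\varepsilon=0$, it forces $\Omega(k\Delta_{\min}^{-2}\log(1/\delta))$ samples. The bound of order $\sum_i\Delta_i^{-2}\log(n/\delta)$ stated for `CSAR` in [16] therefore needs an additional term when far fewer than $k$ arms have small gaps.

## 6 Conclusion

For multiple-arm identification with full-bandit feedback, a single polynomial-time algorithm attains both the minimax rate and the optimal instance-dependent coefficient of $\log(1/\delta)$, up to absolute constants. In these two senses, it answers the questions of [13] on adaptive optimality and on the statistical price of polynomial time.

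Some questions remain. The bounds on the $\delta$-free term differ by the factor $\iota$ and the overhead $n\iota$, although some doubly logarithmic cost of unknown gaps is unavoidable even for two arms [7]. Our lower bounds use Gaussian noise, so they establish optimality for the sub-Gaussian model and not for each bounded distribution. We have not optimized constants or run experiments. The corresponding problem under matroid, path, or matching constraints is left open.

## A Proofs

### A.1 Proof of Proposition 1

Let $Y=\sum_i(|\xi_i|-\beta)_+$. Then $Y=\max_{x\in\{-1,0,1\}^S}(\langle x,\xi\rangle-\beta\|x\|_1)$. Bounding the maximum of the exponentials by their sum gives

$$\mathbb Ee^{\beta Y/v}\le\sum_xe^{-\|x\|_1\beta^2/(2v)}=\big(1+2e^{-\beta^2/(2v)}\big)^{|S|}.$$

This proves the claim for $z=\beta/v$. Jensen's inequality gives it for smaller $z$. ∎

### A.2 Proof of Theorem 1

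The set $F$ exists because $n-q\ge2k-q\ge k-q/2\ge0$. Every arm of $Q$ lies in exactly $k$ cyclic intervals, and $\theta(F)$ cancels in $Z_g$ for $g\ge2$. Hence $Z=W\theta_Q+\zeta$, where the coordinates of $\zeta$ are linear combinations of disjoint sets of noise variables. Their squared coefficients sum to $q/k^2\le2$ for $\zeta_1$, and to $2$ for every other coordinate.

All pulls are fixed when the call starts. Successive conditioning therefore shows that $\zeta$ has variance proxy $2\sigma^2$. Since $\|Wz\|_2^2=q\|z\|_2^2$, the error $W^\top\zeta/q$ has variance proxy $2\sigma^2/q$. Conditioning successively over repetitions and blocks gives variance proxy $v$ for the output.

One repetition over all blocks takes at most $3q\lceil|S|/q\rceil\le3(|S|+2k)$ pulls. As $v\le\sigma^2/k$, there are at most $3\sigma^2/(kv)$ repetitions. ∎

### A.3 Proof of Theorem 2

Finding $d_1$ takes $O(\log\log(n/\delta))$ steps, since $\Lambda(d)\le\log(3+k)+\ell$. By the Sylvester recursion [9], a row of $W$, and hence a super-arm, can be written in $O(n)$ time. Multiplying by $W^\top$ costs $O(q^2)$ for a block that receives at least $q$ pulls. Sorting a set $S$ costs $O(|S|\log|S|)$ after at least $|S|$ pulls. The remaining work is $O(n)$ per phase. ∎

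### A.4 Proof of Theorem 3

We first prove four lemmas. The first two concern a single call of `Screen`. Put $s_{J+1}=4a$. Since $L\ge1$, the definitions give

$$4a\le s_{p+1}\le s_p/2\ \ (p<J),\qquad s_p\le s_{p+1}e^{2^pL}\ \ (p\le J),\qquad\sum_p\beta_p\le d/2. \tag{4}$$

Also $v_p\le d^2/L\le\sigma^2/k$, so Theorem 1 applies at every stage.

**Lemma 1.** *`Screen`$(A,a,d,L)$ makes*

$$O\Big(\frac{\sigma^2}{d^2}\Big[\Big(1+\frac{|A|}k\Big)L+\log\frac{|A|}a\Big]\Big)$$

*pulls.*

*Proof.* By Theorem 1, the cost is $O(\sigma^2/d^2)$ times

$$\sum_{p=0}^J(1+s_p/k)\,2^pL\,(16/9)^{\min\{p,J-p\}}.$$

The part without $s_p/k$ is at most $2^JL\sum_p(8/9)^{J-p}\le9\cdot2^JL$. The term with $s_J/k$ is at most $8\cdot2^JL$, because $s_J\le8k$. If $J\ge2$, then $s_{J-1}>8a$ forces $|A|e^{-2^{J-2}L}>8a$. So in all cases $2^JL\le2L+4\log(|A|/a)$.

For $1\le p<J$, we have $s_p\le2|A|e^{-2^{p-1}}$. The remaining terms therefore sum to $O(|A|L/k)$. ∎

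Let $A^+$ be the best $a$ arms of $A$, with ties broken by the fixed numbering, and let $A^-=A\setminus A^+$. Write $\xi^p=\widehat\theta^{\,p}-\theta$. An arm $i\in S_p$ is *inaccurate* at stage $p$ if $|\xi^p_i|>\beta_p$. The call is *regular* if every stage $p\le J$ has fewer than $s_{p+1}/4$ inaccurate arms. Its *excess* is

$$X=\sum_{p<J}\ \sum_{i\in S_p\cap A^+}(|\xi_i^p|-d)_++\sum_{i\in S_J}(|\xi_i^J|-d)_+ .$$

Each stage contributes at most $8a$ terms, and their indices are determined before that stage. Let $x_i$ be the sum of the terms belonging to arm $i$, so that $X=\sum_{i\in A}x_i$.

**Lemma 2.** *A regular call has the following properties.*

*(a) $y_i\ge\theta_i-2d-x_i$ for $i\in A^+$, and $y_j\le\theta_j+d+x_j$ for $j\in S_J\supseteq\widehat A$.*

*(b) For every real $\alpha$,*

$$|\{j\in A^-:y_j\ge\alpha\}|\le2\,|\{j\in A^-:\theta_j\ge\alpha-2d\}|+X/d.$$

*Proof.* (a) For $p<J$, let $c_p$ be the smallest stage-$p$ estimate in $S_{p+1}$. At least half of $S_{p+1}$ is accurate at both stages $p$ and $p+1$. These arms have $\widehat\theta_i^{\,p+1}\ge c_p-\beta_p-\beta_{p+1}$.

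The value $c_{p+1}$ has rank $s_{p+2}$ among the stage-$(p+1)$ estimates if $p+1<J$, and rank $a+1$ otherwise. Both ranks are at most $s_{p+1}/2$. Thus $c_{p+1}\ge c_p-\beta_p-\beta_{p+1}$, and (4) gives $c_J\ge c_p-d$.

An arm dropped at stage $p$ has $\widehat\theta_i^{\,p}\le c_p\le c_J+d$, so $y_i\ge\widehat\theta_i^{\,p}-d$. Both claims now follow from the definition of $x_i$.

(b) Let $K=|\{j\in A^-:\theta_j\ge\alpha-2d\}|$. Consider the arms $j\in A^-$ with $y_j\ge\alpha$ and $\theta_j<\alpha-2d$. Those in $S_J$ have $x_j>d$, so there are at most $X/d$ of them.

Any other such arm was dropped at a stage $p<J$ at which it was inaccurate and $c_p\ge\alpha$. Take the first such stage, if there is one. At least $3s_{p+1}/4$ arms of $S_{p+1}$ have mean at least $\alpha-\beta_p$, and at most $a\le s_{p+1}/4$ of them lie in $A^+$. Hence $K\ge s_{p+1}/2$. By regularity and (4), stages $p,\dots,J-1$ have at most $s_{p+1}/2\le K$ inaccurate arms in total. Adding the counts proves (b). ∎

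We now turn to `PSE`. The sequence $m_r$ is nonincreasing. By the choice of $d_1$ and the stopping rule, every executed phase satisfies

$$1\le m_r\le k,\qquad12m_rd_r\ge\varepsilon,\qquad u(d_r)\le13m_r. \tag{5}$$

Let $X_r$ be the excess of the call in phase $r$. For a call with negated observations, it is defined using $-\theta$ and the reversed numbering. Let $\mathcal E$ be the event that all calls are regular and $\sum_rX_r\le\varepsilon/42$.

**Lemma 3.** $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* The numbers $\log_2d_r$ are deterministic and spaced by one, so $\sum_r\omega_r^{-2}\le3\pi^2/6<5$. The estimates for a stage below are conditional on the history before it.

*Regularity.* At stage $p$ of phase $r$, put $\phi=(\beta_p/2)^2/v_p=200\cdot2^pL_r$. Apply Proposition 1 with $\beta=\beta_p/2$ and $z=\beta/v_p$. Each inaccurate arm contributes at least $\phi$ to the exponent. By Markov's inequality and (4), the probability of at least $s_{p+1}/4$ inaccurate arms is at most

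$$\exp\big(2s_pe^{-\phi/2}-\phi s_{p+1}/4\big)\le e^{-\phi s_{p+1}/8}\le e^{-100\cdot2^pL_rm_r}.$$

By (3) and (5), $L_rm_r\ge\log(\omega_r/\delta)/13$. Summing over $p$ shows that phase $r$ is irregular with probability at most $(\delta/\omega_r)^3$.

*Phases with $d_r>\varepsilon$.* Here $u(d_r)<2$, so $L_r\ge\log(3+m_r/2)+\frac12\log(\omega_r/\delta)$. Since $d_r^2/v_p\ge200\cdot2^pL_r$, the sub-Gaussian tail bound [17, Chapter 5] gives

$$\Pr[X_r>0\mid\text{history before phase }r]\le\sum_p16m_re^{-100\cdot2^pL_r}\le(\delta/\omega_r)^3.$$

*Phases with $d_r\le\varepsilon$.* These occur only if $\varepsilon>0$, and then (5) bounds the number of phases. Put $z=100\ell/\varepsilon$. At each stage,

$$d_r/v_p\ge200L_r/d_r\ge200\ell/(d_r+\varepsilon)\ge z.$$

So Proposition 1 applies with $\beta=d_r$ and with the same $z$ in all these phases. It bounds the conditional log-moment generating function of the stage's contribution to $X_r$ by

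$$\psi_{r,p}=z\,d_rm_r\,e^{-100\cdot2^pL_r}.$$

Put $\rho_r=m_rd_r/\varepsilon$. Then $L_r\ge\log(3+\rho_r/2)$, and

$$\sum_p\psi_{r,p}\le2z\varepsilon\rho_r(3+\rho_r/2)^{-100}\le8\cdot3^{-98}z\varepsilon/\rho_r.$$

On every run, $\rho_{r+1}\le\rho_r/2$ and $\rho_r\ge1/12$, so $\sum_r1/\rho_r\le24$. Hence $\sum_{r,p}\psi_{r,p}\le z\varepsilon/1000$.

Successive conditioning gives $\mathbb E\exp(z\sum_rX_r-\sum_{r,p}\psi_{r,p})\le1$, where the sums are over these phases. Their total excess thus exceeds $\varepsilon/42$ with probability at most $e^{-z\varepsilon(1/42-1/1000)}\le\delta^2$.

Altogether, $\Pr[\mathcal E^c]\le10\delta^3+\delta^2\le\delta$. ∎

**Lemma 4.** *On $\mathcal E$, any output is $\varepsilon$-optimal, and every executed phase $r\ge2$ satisfies*

$$|A_r|\le4N(26d_r),\qquad m_r\le5m(26d_r).$$

*Proof.* Fix an executed phase $r$ and write $d=d_r$. Negating the means and exchanging acceptance with rejection preserves the gaps and the loss. We may therefore assume $a_r\le b_r$ when analyzing this phase.

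Let $A^+$ be the best $a_r$ arms of $A_r$ and $A^-=A_r\setminus A^+$. Then $B_r=U_r\cup A^+$ is a best super-arm consistent with the earlier decisions, and $B_1=M^*$.

*Loss.* Pair the arms $i\in A^+\setminus\widehat A$ with the arms $j\in\widehat A\setminus A^+$ arbitrarily. Each pair has $y_j\ge y_i$, and Lemma 2(a) gives

$$0\le\theta_i-\theta_j\le3d+x_i+x_j-(y_j-y_i). \tag{6}$$

Call a pair *decided* if $i$ is rejected or $j$ is accepted. A decided pair has $y_j-y_i>4d$, so $\theta_i-\theta_j+d\le x_i+x_j$. In particular, there are at most $X_r/d$ decided pairs.

Exchanging the decided pairs in $B_r$ gives a super-arm consistent with the new decisions. Therefore $\theta(B_{r+1})\ge\theta(B_r)-X_r$.

An undecided pair has one arm in $A_{r+1}\cap\widehat A$ and one in $A_{r+1}\setminus\widehat A$. These sets have sizes $a_{r+1}$ and $b_{r+1}$, so there are at most $m_{r+1}$ undecided pairs. If the algorithm stops at phase $r$, then (6) gives

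$$\theta(M^*)-\theta(\mathtt{Out})\le\sum_{s\le r}X_s+3dm_{r+1}\le\varepsilon/42+\varepsilon/2\le\varepsilon.$$

*Distance from $M^*$.* The sets $A^+\cap A_{r+1}$ and $B_{r+1}\cap A_{r+1}$ are both initial segments of $A_{r+1}$, so one contains the other. Consequently, either $B_{r+1}\setminus B_r$ consists of newly accepted arms of $A^-$, or $B_r\setminus B_{r+1}$ consists of newly rejected arms of $A^+$. In both cases these arms lie in distinct decided pairs, so $|B_{r+1}\setminus B_r|\le X_r/d_r$.

Put $w=\sum_{s\le r}X_s/d$. Each of the following is then at most $w$:

- the size $|B_r\setminus M^*|=|M^*\setminus B_r|$;
- the number of decided pairs;
- the number of arms with $x_i>d$.

*Progress.* Suppose the algorithm continues after phase $r$. Then $w\le\varepsilon/(42d)<m_{r+1}/7$. Let $P=A^+\cap A_{r+1}$ and $Q=A^-\cap A_{r+1}$.

At most $a_r-a_{r+1}$ arms of $A^+$ are accepted and at most $w$ are rejected, so $|P|\ge a_{r+1}-w$. Likewise $|Q|\ge b_{r+1}-w$. Thus

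$$|P|,|Q|\ge6m_{r+1}/7>6w.$$

Every arm of $A_{r+1}$ has its score in $[\tau^+-4d,\tau^-+4d]$. Define

$$P^*=\{i\in M^*:\theta_i\le\tau^-+7d\},\qquad Q^*=\{j\notin M^*:\theta_j\ge\tau^+-6d\}.$$

By Lemma 2(a), $P^*$ contains every $i\in P\cap M^*$ with $x_i\le d$. So $|P^*|\ge|P|-2w\ge|P|/4$. Lemma 2(b) with $\alpha=\tau^+-4d$ gives $|Q|\le2(|Q^*|+w)+w$, so $|Q^*|\ge|Q|/4$.

Both sets are nonempty. Since $\tau^-\le\tau^+$, any $i\in P^*$ and $j\in Q^*$ satisfy $\Delta_i,\Delta_j\le\theta_i-\theta_j\le13d$. Hence $n^+(13d)\ge|P|/4$ and $n^-(13d)\ge|Q|/4$. As $13d=26d_{r+1}$, both claimed bounds follow for phase $r+1$. ∎

*Proof of Theorem 3.* Lemmas 3 and 4 give the PAC property. By Lemma 1, phase $r$ costs

$$O\Big(\frac{\sigma^2}{d_r^2}\Big[\Big(1+\frac{|A_r|}k\Big)L_r+\log\frac{|A_r|}{m_r}\Big]\Big). \tag{7}$$

In phase 1, we have $L_1\le2kd_1^2/\sigma^2$ and $\sigma^2/d_1^2\le k$, so its cost is $O(n)$.

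*The rounding term.* The last term of (3) contributes $O(n)$ to (7) in any phase. Suppose $d_1$ is the first candidate in its definition. Since $\Lambda>1$, we then have $d_1=\varepsilon/k$, and (5) allows at most four phases. The total contribution is $O(n)$.

Otherwise $kd_2^2<\sigma^2\Lambda(d_2)$. Using $\Lambda(d/2)\ge\Lambda(d)/2$, we get for $r\ge2$

$$kd_r^2/\sigma^2\le2^{2-r}\Lambda(d_r)\le2^{2-r}\log(3+k)+\ell/u(d_r). \tag{8}$$

*Part (a).* Work on $\mathcal E$. By (8), the last term of (3) is at most the sum of the other two in all but $O(\iota)$ phases. We may thus ignore it at an additive cost of $O(n\iota)$.

For an executed phase $r\ge2$, put $D_r=60d_r$. Lemma 4 and (5) give $m(D_r)\ge1$ and $D_rm(D_r)\ge12m_rd_r\ge\varepsilon$. Hence $D_r\ge\gamma$, and in particular the algorithm stops. Since $d_1\le\gamma+4\sigma\sqrt\ell$, we also get $\log\omega_r\le\log r=O(\iota+\ell)$.

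Lemma 4 and (5) further give

$$\frac{m_r}{u(d_r)}\le\frac{5m(D_r)}{u(D_r)},\qquad\frac{|A_r|}{m_r}\le\frac{52N(D_r)}{u(D_r)}.$$

So (7) is $O(\sigma^2)$ times

$$\Big(1+\frac{N(D_r)}k\Big)\frac{\ell+\iota}{D_r(D_r+\varepsilon)}+\frac{\mu(D_r)}{D_r^2}+\frac{\lambda(D_r)N(D_r)}{kD_r^2}. \tag{9}$$

Arm $i$ is counted in $N(D_r)$ only if $D_r\ge\gamma_i$. Moreover, $\max_ih_i=1/(\gamma(\gamma+\varepsilon))$. Summing geometric series, the first term of (9) totals at most $2H(\ell+\iota)\le2H\ell+2G\iota$.

For the second term, group the phases by $\lfloor\log_2\mu(D_r)\rfloor$. There are $O(\iota)$ groups, because $1\le\mu\le\log(3+n)$. A group with smallest scale $D$ contributes at most $\frac83\mu(D)/D^2\le\frac83G$.

For the third term, group by $\lfloor\log_2\lambda(D_r)\rfloor$ instead. A group with smallest scale $D$ contributes at most

$$\frac{2\lambda(D)}k\sum_i\ \sum_{r:\,D_r\ge\Delta_i\vee D}D_r^{-2}\le\frac83\cdot\frac{\lambda(D)}k\sum_i\frac1{(\Delta_i\vee D)^2}\le\frac83G.$$

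This proves (a).

*Part (b).* Here we do not use $\mathcal E$. Put $g_r=kd_r/\varepsilon$. This quantity halves in each phase and is at least $1/12$ by (5).

If $d_r\ge\varepsilon$, then $\omega_r\le3+g_r$. If $d_r<\varepsilon$, then $\log\omega_r\le u(d_r)$. It follows that $\Lambda(d_r)$ and the first two terms of (3) are all $O(\log(3+g_r)+\ell g_r/k)$. The rounding term either obeys the same bound by (8) or contributes $O(n)$ in total. Finally, (5) gives $\log(|A_r|/m_r)\le\log(n/k)+\log(12g_r)$.

Substituting into (7),

$$T=O\Big(n+\frac{\sigma^2nk}{\varepsilon^2}\sum_r\frac{\log(3+g_r)+\ell g_r/k}{g_r^2}\Big)=O\Big(n+\frac{\sigma^2n(k+\ell)}{\varepsilon^2}\Big).\qquad∎$$

### A.5 Proof of Theorem 4

We apply Proposition 2 with $\tau=\min\{T,t\}$. Under the reference instance, let $\nu_i$ be the expected number of pulls up to time $\tau$ that contain arm $i$. Then

$$\nu_i\le t,\qquad\sum_i\nu_i\le kt. \tag{10}$$

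The quantity $\mathrm{kl}(x,x')$ is at least $x\log(1/x')$ minus the binary entropy of $x$. With the monotonicity of $\mathrm{kl}$, this gives

$$\mathrm{kl}(x,x')\ge\tfrac1{20}\log(1/x')\quad\text{if }x\ge\tfrac14,\ x'\le\tfrac1{20},\quad\text{or if }x\ge\tfrac45,\ x'\le\tfrac12. \tag{11}$$

Both parts use the following counting lemma.

**Lemma 5.** *Let $f_i\ge0$ be defined on one side, with its maximum attained by at least $m\ge1$ arms. Suppose $\nu_i\ge f_i$ for all but at most $m/2$ arms of that side. Then, over that side, $\max\nu_i\ge\max f_i$ and $\sum\nu_i\ge\frac12\sum f_i$.*

*Proof.* At least $m/2$ maximizers are not exceptional. Charge each exceptional arm to a different one of them. ∎

*Proof of Theorem 4(a).* The reference instance is $\theta$. Let $m=m(\gamma)$, so that $m\ge1$ and $m\gamma\ge\varepsilon$. We claim that every nonempty subset $S$ of one side with $|S|\le m$ and $\sum_{i\in S}\gamma_i\ge\varepsilon/2$ satisfies

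$$\sum_{i\in S}\gamma_i^2\nu_i\ge\sigma^2\ell/490. \tag{12}$$

Let $w_i=\pm7\gamma_i$ on $S$, with arbitrary signs, and $w_i=0$ elsewhere. Match the arms of $S$ to distinct arms on the other side with gap at most $\gamma$. Exchanging $i$ with its partner in $M^*$ lowers the $\theta$-value by at most $2\gamma_i$ and changes the $w$-value by $\pm7\gamma_i$.

Form $M_+$ from $M^*$ by the exchanges that increase the $w$-value, and form $M_-$ by the other exchanges. Then

$$(\theta+w)(M_+)+(\theta-w)(M_-)\ge2\theta(M^*)+5\sum_{i\in S}\gamma_i>2\theta(M^*)+2\varepsilon.$$

If some $M$ were $\varepsilon$-optimal for both $\theta+w$ and $\theta-w$, the left side would be at most $2\theta(M)+2\varepsilon$. So no such $M$ exists.

Hence, for one of these two alternatives, the event that the algorithm stops by time $t$ with an answer wrong for that alternative has probability at least $1/4$ under $\theta$. Under the alternative itself, it has probability at most $\delta$. Proposition 2 and (11) give

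$$\mathbb E_\theta\sum_{s\le\tau}w(M_s)^2\ge\sigma^2\ell/10.$$

Averaging over all sign patterns cancels the cross terms and proves (12).

Now let $I$ be the set of arms on one side with $\nu_i<\sigma^2\ell h_i/1000$. Suppose $|I|\ge m/2$. Since $\gamma_i\ge\varepsilon/m$, there is an inclusion-minimal nonempty $S\subseteq I$ with $\sum_S\gamma_i\ge\varepsilon/2$, and it has $|S|\le m$.

Either $S$ is a singleton, or removing one element leaves a sum below $\varepsilon/2$. In both cases $\sum_S\gamma_i/(\gamma_i+\varepsilon)\le2$. Thus $\sum_S\gamma_i^2\nu_i<\sigma^2\ell/500$, contradicting (12).

So $|I|<m/2$. On each side, at least $m$ arms attain $\max_ih_i$. Lemma 5 and (10) now give $t=\Omega(\sigma^2H\ell)$. ∎

*Proof of Theorem 4(b).* The class $\mathcal C(\theta)$ is closed under permutations. We may therefore assume that the algorithm first relabels the arms uniformly at random, so that it treats arms with equal means symmetrically.

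Fix $d\ge\gamma$ and let $m=m(d)\ge\max\{1,\varepsilon/d\}$. The reference instance is $\theta'\in\mathcal C(\theta)$, given by

$$\theta'_i=10(\Delta_i\vee d)\ \ (i\le k),\qquad\theta'_i=-10(\Delta_i\vee d)\ \ (i>k).$$

Every exchange across the sides loses at least $20d$. An $\varepsilon$-optimal output thus contains at most $\kappa=\lfloor\varepsilon/(20d)\rfloor\le m/20$ arms outside $M^*$.

Let $F$ be the event that the algorithm stops by time $t$ with an $\varepsilon$-optimal output. Then $\Pr_{\theta'}[F]\ge9/10$ and $\sum_{j>k}\Pr_{\theta'}[F,\ j\in\mathtt{Out}]\le\kappa$. So all but at most $10\kappa\le m/2$ arms $j>k$ satisfy $\Pr_{\theta'}[F,\ j\notin\mathtt{Out}]\ge4/5$.

Fix such a $j$, and let $V=\{i\le k:\Delta_i\le d\}\cup\{j\}$. For $i\in V$, define

$$F_i=\{T\le t,\ \ i\notin\mathtt{Out},\ \ |V\setminus\mathtt{Out}|\le\kappa+1\}.$$

Then $\Pr_{\theta'}[F_j]\ge4/5$.

Let $\theta''$ be obtained from $\theta'$ by raising the mean of $j$ to $10d$. All arms of $V$ now have the same mean, so the events $F_i$ are equally likely under $\theta''$. At most $\kappa+1$ of them occur together. Since $n^+(d)\ge\max\{1,20\kappa\}$,

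$$\Pr\nolimits_{\theta''}[F_j]\le\frac{\kappa+1}{n^+(d)+1}\le\min\Big\{\frac12,\frac{u(d)}{n^+(d)}\Big\}.$$

The two instances differ only at $j$, by at most $20(\Delta_j\vee d)$. Proposition 2, (11), and the inequality $\log(3+x)\le3\log(2\vee x)$ give

$$\nu_j\ge c\,\sigma^2\,\frac{\log(3+n^+(d)/u(d))}{(\Delta_j\vee d)^2}$$

for an absolute constant $c>0$.

Symmetrically, lower an arm $i\le k$ to $-10d$ and exchange the roles of inclusion in and exclusion from $\mathtt{Out}$. This gives the same bound, with $n^-(d)$ in place of $n^+(d)$, for all but at most $m/2$ arms $i\le k$.

Apply Lemma 5 to both sides. Since $\max\{n^+(d),n^-(d)\}\ge N(d)/2$, (10) yields

$$t=\Omega\Big(\frac{\sigma^2\mu(d)}{d^2}\Big),\qquad kt=\Omega\Big(\sigma^2\lambda(d)\sum_i\frac1{(\Delta_i\vee d)^2}\Big).$$

Taking the supremum over $d\ge\gamma$ completes the proof. ∎

### A.6 Proof of Corollary 1

(a) Enlarging the gaps cannot increase $m(\cdot)$ or $N(\cdot)$, and cannot decrease $\gamma$. Thus $H$, $G$, and $\iota$ are maximized over $\mathcal C(\theta)$ at $\theta$, and Theorem 3(a) gives the upper bound. Since $1-2\delta\ge9/10$, both parts of Theorem 4 apply and give the lower bound.

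(b) At $\theta=0$, we have $\gamma=\varepsilon/k$, $H\ge n/(2\varepsilon^2)$, and $G\ge nk/\varepsilon^2$. Theorem 4 gives the lower bound. Theorem 3(b) gives the upper bound, because $n\le\sigma^2nk/\varepsilon^2$ in the stated range. ∎
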